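# Exceptional Sets in Karamardian's Condition for the Generalized Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complementarity problem for an upper semicontinuous mapping with compact convex values on a closed convex cone in a Banach space. When the cone is not locally compact, we determine exactly on which sets Karamardian's condition, with a compact test set, may fail without loss of solvability. These include all σ-compact sets. On any closed convex cone, the condition may fail on a set whose homological codimension exceeds the dimension of the values of the mapping. This bound is sharp on every cone that is not locally compact.

## 1. Introduction

Throughout, $X$ is a real Banach space, $\langle x,y\rangle$ is the pairing of $X$ with $X^*$, and $K\subset X$ is a nonempty closed convex cone with dual cone
$$K^*=\{y\in X^*\mid \langle x,y\rangle\ge0 \text{ for all } x\in K\}.$$
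Openness and interiors of subsets of $K$ are relative to $K$, and $d(x,S)$ is the distance from $x$ to $S$. A *polytope* $P$ is the convex hull of a nonempty finite subset of $K$, and $\partial P$ is its boundary in its affine hull.

A point-to-set mapping $F$ from $K$ into $X^*$, with graph $G(F)$, is *admissible* if its values are nonempty, convex and weak\* compact and it is upper semicontinuous from the norm topology to the weak\* topology. It is *strongly admissible* if the same holds with the norm topology on $X^*$. The *generalized complementarity problem* asks for $x\in K$ and $y\in F(x)$ with
$$y\in K^*,\qquad \langle x,y\rangle=0. \tag{1}$$
Since $K$ is a convex cone, (1) is equivalent to $\langle u-x,y\rangle\ge0$ for all $u\in K$. We call $x$ a solution.

Given a nonempty *test set* $D\subset K$ and an *exceptional set* $E\subset K$, consider the condition
$$\text{for each } x\in K\setminus E \text{ there is } z\in D \text{ with } \langle x-z,y\rangle>0 \text{ for all } y\in F(x). \tag{2}$$
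Yao [16, Theorem 2.2] proved that (1) is solvable if $X$ is a Hilbert space, $F$ is strongly admissible, and (2) holds with $D=E$ compact. The condition is due to Karamardian [8], and Saigal [13] treated set-valued mappings in finite dimensions. There are versions in topological vector spaces and versions with two different compact sets (see, e.g., [1, 12]). Weak compactness suffices under further continuity or monotonicity-type hypotheses on $F$ (see, e.g., [6]). Luc [11] and László and Viorel [10] impose some hypotheses only on special dense subsets, but coercivity in [10, Theorems 4.1–4.3] is still required everywhere outside a compact set. To our knowledge, the sets $E$ that can be allowed in (2) have not been determined.

Call $E$ *removable* if (1) is solvable for every strongly admissible $F$ that satisfies (2) with some compact $D$. Yao's theorem says that compact sets in a Hilbert space cone are removable. We describe removability by means of two notions.

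* $E$ *pierces* a polytope $P$ if there are an open set $U\supset P$ and a set $Z\subset E\cap U$, closed in $U$ and disjoint from $\partial P$, such that $\partial P$ is a retract of $U\setminus Z$. If $P$ is a point, this means that it is an interior point of $E$.
* The *codimension* $\operatorname{codim}S$ of $S\subset K$ is the least $k\geq 0$ such that $H_k(U,U\setminus A)\neq0$ for some open $U\subset K$ and some $A\subset S\cap U$ closed in $U$. It is $\infty$ if there is no such $k$. Homology is singular, with coefficients in an arbitrary fixed field. This adapts the homological $Z_n$-sets of [2], which go back to [5, 15], to sets that need not be closed.

We prove that, when $K$ is not locally compact, a set is removable if and only if it pierces no polytope (Theorem 3.4). On any $K$, a set of codimension greater than $m$ can be allowed if $\dim F(x)\le m$ on it (Theorem 2.7). Exceptional sets can therefore be unbounded and dense. The existence theorem holds for admissible mappings, needs only a local, non-strict form of (2), and places a solution in the closed convex hull of $D$.

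## 2. The Main Result

We begin with some standard consequences of upper semicontinuity. The graph $G(F)$ carries the product of the norm and weak\* topologies.

**Lemma 2.1.** *Let $F$ be admissible. If $Q\subset K$ is compact, then the part of $G(F)$ over $Q$ is compact and $F$ is bounded on a neighborhood of $Q$. The functions $(x,y)\mapsto\langle x-u,y\rangle$, $u\in X$, are continuous on $G(F)$, and the projection $G(F)\to K$ takes closed sets to closed sets.*

**Proof.** A compact-valued upper semicontinuous mapping into a Hausdorff space has closed graph and takes compact sets to compact sets [3]. This gives the first assertion, and $F(Q)$ is bounded by the uniform boundedness principle. Apply these facts to a convergent sequence together with its limit. They show that $F$ is locally bounded and that the projection is closed. Local boundedness gives the remaining assertions. ∎

Let $C\subset K$ be nonempty, compact and convex. In place of (2) we shall assume that for every $\varepsilon>0$ there is $r>0$ such that
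$$\max_{z\in C}\langle x-z,y\rangle\ge-\varepsilon\, d(x,C)\quad\text{whenever } x\in K\setminus E,\ d(x,C)<r,\ y\in F(x). \tag{3}$$
For a polytope $P$, an open set $U\supset P$ and $\gamma>0$, put
$$Z(P,U,\gamma)=\Big\{x\in U\ \Big|\ \max_{w\in P}\langle x-w,y\rangle\le\gamma\text{ for some }y\in F(x)\Big\}.$$
This set is closed in $U$ by Lemma 2.1.

**Lemma 2.2.** *Let $F$ be admissible and satisfy (3). If $C$ contains no solution of (1), then $E$ contains a set $Z(P,U,\gamma)$ such that $F$ is bounded on $U$.*

**Proof.** For each $x\in C$ and $y\in F(x)$ there is $u\in K$ with $\langle x-u,y\rangle>0$. By Lemma 2.1 there are therefore $u_1,\dots,u_s\in K$ and $\delta,M>0$ such that
$$\max_j\langle x-u_j,y\rangle>\delta,\qquad \|y\|\le M \tag{4}$$
for all $x$ in a neighborhood of $C$ and all $y\in F(x)$. Fix $R>\max_j d(u_j,C)$ and put $\varepsilon=\delta/(4R)$. Choose $r>0$ so that (3) holds and (4) holds whenever $d(x,C)<r$. Take $t\in(0,1)$ with $tR<r$, and a finite set $\{z_i\}\subset C$ such that each point of $C$ is within $t\delta/(4M)$ of some $z_i$. Let
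$$P=\operatorname{conv}\{(1-t)z_i+tu_j\}_{i,j},\qquad U=\{x\in K\mid d(x,C)<tR\}.$$
Since $d(\cdot,C)$ is convex, $P\subset U$. For $x\in U\setminus E$ and $y\in F(x)$,
$$\max_{w\in P}\langle x-w,y\rangle=(1-t)\max_i\langle x-z_i,y\rangle+t\max_j\langle x-u_j,y\rangle>-(1-t)\Big(\frac{t\delta}4+\frac{t\delta}4\Big)+t\delta>\frac{t\delta}2 .$$
Thus $Z(P,U,t\delta/2)\subset E$. ∎

We next show that a set $Z(P,U,\gamma)$ cannot be thin. Call a continuous map $w$ from a subset of $K$ into $K$ *displacing* if there is $c>0$ with $\|x-w(x)\|\ge c$ throughout its domain.

**Lemma 2.3.** *For $E\subset K$ and a polytope $P$, the following are equivalent.*

(i) *$E$ pierces $P$.*

(ii) *There are an open $U\supset P$, a set $Z\subset E\cap U$ closed in $U$, and a displacing map $U\setminus Z\to P$.*

(iii) *There are a closed set $Z\subset E$ and a displacing map $K\setminus Z\to P$.*

**Proof.** If $P$ is a point, each statement says that it is interior to $E$. Assume $\dim P\ge1$, so that $\partial P$ is homeomorphic to a sphere.

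(i)⇒(ii). Let $\rho:U\setminus Z\to\partial P$ be a retraction and let $a:\partial P\to\partial P$ be continuous without fixed points. If $a\rho$ were not displacing, some sequence would satisfy $x_j-a\rho(x_j)\to0$. A subsequence would converge to a point $x\in\partial P\subset U\setminus Z$, and then $x=a(x)$, which is impossible.

(ii)⇒(iii). Let $w$ be the given map and fix $p\in P$. Take any $r>0$ so small that $\{x\in K\mid d(x,P)\le r\}\subset U$. The set $Z_r=\{x\in Z\mid d(x,P)\le r\}$ is closed in $K$. Choose a continuous $\lambda:K\to[0,1]$ that equals $1$ where $d(x,P)\le r/2$ and $0$ where $d(x,P)\ge r$. Define $\tilde w=\lambda w+(1-\lambda)p$ on $U\setminus Z$, and $\tilde w=p$ where $d(x,P)>r$. These two open sets have union $K\setminus Z_r$, and the definitions agree on their intersection. At each point, either $\tilde w(x)=w(x)$ or $\|x-\tilde w(x)\|\ge r/2$. Hence $\tilde w$ is displacing.

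(iii)⇒(i). Let $w$ be the given map and let $p\in P\setminus\partial P$. For small $s>0$, the map $(1-s)w+sp$ is displacing and takes values in the polytope $Q=(1-s)P+sp$, which misses $\partial P$. Apply the preceding construction to $Q$, with $r$ less than the distance between $Q$ and $\partial P$. We obtain a closed set $Z'\subset Z$ disjoint from $\partial P$ and a continuous $w':K\setminus Z'\to Q$ with $\|x-w'(x)\|\ge c'>0$.

Let $\pi:X\to P$ be a continuous retraction and put $U=\{x\in K\mid\|x-\pi(x)\|<c'\}$. For $x\in U\setminus Z'$ we have $\pi(x)\ne w'(x)$. Let $\rho(x)$ be the point where the ray from $w'(x)$ through $\pi(x)$ meets $\partial P$. The map $\rho$ is continuous because $w'(x)\in P\setminus\partial P$, and it is the identity on $\partial P$. ∎

**Lemma 2.4.** *If $F$ is admissible and bounded on $U$, then $Z=Z(P,U,\gamma)$ pierces $P$.*

**Proof.** Let $x\in U\setminus Z$. Then $\min_{y\in F(x)}\max_{w\in P}\langle x-w,y\rangle>\gamma$. By the minimax theorem there is $w_x\in P$ with $\langle x-w_x,y\rangle>\gamma$ for all $y\in F(x)$. By Lemma 2.1, the same $w_x$ works at all points near $x$. A partition of unity gives a continuous $w:U\setminus Z\to P$ with $\langle x-w(x),y\rangle>\gamma$ for all $y\in F(x)$. Since $F$ is bounded on $U$, this map is displacing, and Lemma 2.3 applies. ∎

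The next lemma takes the dimension of the values into account. Besides excision and the Künneth formula, its proof uses two classical results. The nerve theorem says that a paracompact space is homotopy equivalent to the nerve of any open cover whose nonempty finite intersections are contractible [7, Corollary 4G.3]. Duality says that $H_{n-k}(\mathbb R^n\setminus B,\mathbb R^n\setminus A)\cong H^k(A,B)$ for compact polyhedra $B\subset A\subset\mathbb R^n$ [14, Theorem 6.2.17]. As usual, $\tilde H^{-1}(\emptyset)$ is the coefficient field.

**Lemma 2.5.** *If $F$ is admissible and $Z=Z(P,U,\gamma)$, then for some integer $k\ge0$,*
$$\operatorname{codim}\{x\in Z\mid\dim F(x)\ge k\}\le k .$$

**Proof.** Write $P=\operatorname{conv}\{w_0,\dots,w_n\}$ with $n\ge1$, allowing repetitions. Let $\Delta\subset\mathbb R^n$ be an $n$-simplex with vertices $e_0,\dots,e_n$, and let $f:\Delta\to P$ be the affine map with $f(e_i)=w_i$. For $x\in U$, let $\Lambda(x)$ be the possibly empty subcomplex of $\Delta$ formed by the faces $\operatorname{conv}\{e_i\mid i\in I\}$ for which some $y\in F(x)$ satisfies
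$$\langle x-w_i,y\rangle\ge\gamma\qquad\text{for all } i\in I. \tag{5}$$
These complexes have three properties.

(A) *$\Lambda(x')\subset\Lambda(x)$ for all $x'$ near $x$.* Indeed, by Lemma 2.1, each of the finitely many faces belongs to $\Lambda(x)$ for a relatively closed set of points $x\in U$.

(B) *$t\notin\Lambda(f(t))$ for all $t\in\Delta$.* Otherwise $t$ is a convex combination $\sum_{i\in I}t_ie_i$, and (5) holds at $x=f(t)$ for some $y$. This gives $0=\sum_{i\in I}t_i\langle x-w_i,y\rangle\ge\gamma$.

(C) *If $k\ge0$ and $\tilde H^{k-1}(\Lambda(x))\ne0$, then $x\in Z$ and $\dim F(x)\ge k$.* To prove this, let $Q\subset\mathbb R^{n+1}$ be the image of $F(x)$ under $y\mapsto(\langle x-w_i,y\rangle)_i$. It is compact and convex, of dimension $\ell\le\dim F(x)$. The complex $\Lambda(x)$ is the nerve of the compact convex sets $Q_i=\{q\in Q\mid q_i\ge\gamma\}$. Let $O_i$ be the open $\eta$-neighborhood of $Q_i$ in the affine hull of $Q$. For small $\eta$, the families $(Q_i)$, $(O_i\cap Q)$ and $(O_i)$ have the same nerve. If $x\notin Z$, the sets $Q_i$ cover $Q$, so $\Lambda(x)$ is contractible. In all cases $\Lambda(x)$ is homotopy equivalent to $\bigcup_i O_i$. An open subset of $\mathbb R^\ell$ has no reduced cohomology over a field in degrees $\ge\ell$. Hence $k\le\ell$, and (C) follows.

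Now suppose that the conclusion of the lemma is false. Put
$$V=\mathbb R^n\setminus\Delta,\qquad \Omega=\{(x,t)\in U\times\mathbb R^n\mid t\notin\Lambda(x)\}.$$
By (A), $\Omega$ is open, and it contains $U\times V$. We claim that
$$H_n(\Omega,U\times V)=0. \tag{6}$$

List all subcomplexes $\Lambda_1,\dots,\Lambda_N$ of $\Delta$, including the empty one, in nondecreasing order of their number of faces. Put
$$S_p=\{x\in U\mid\Lambda(x)=\Lambda_p\},\qquad U_p=\{x\in U\mid\Lambda(x)\subset\Lambda_p\},\qquad W_p=S_1\cup\dots\cup S_p,$$
and $W_0=\emptyset$. By (A), the sets $W_p$, $U_p$ and $U_p\setminus S_p$ are open. Also $U_p\subset W_p$. The open sets
$$\Omega_p=(U\times V)\cup\big(\Omega\cap(W_p\times\mathbb R^n)\big)$$
increase from $\Omega_0=U\times V$ to $\Omega_N=\Omega$, and $\Omega_p\setminus\Omega_{p-1}=S_p\times(\Delta\setminus\Lambda_p)$. This difference lies in the open subset $O=U_p\times(\mathbb R^n\setminus\Lambda_p)$ of $\Omega_p$, and
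$$O\cap\Omega_{p-1}=\big((U_p\setminus S_p)\times(\mathbb R^n\setminus\Lambda_p)\big)\cup(U_p\times V).$$
Excision, the Künneth formula for open pairs, and duality now give
$$
\begin{aligned}
H_n(\Omega_p,\Omega_{p-1})&\cong\bigoplus_{k=0}^n H_k(U_p,U_p\setminus S_p)\otimes H_{n-k}(\mathbb R^n\setminus\Lambda_p,V)\\
&\cong\bigoplus_{k=0}^n H_k(U_p,U_p\setminus S_p)\otimes\tilde H^{k-1}(\Lambda_p).
\end{aligned}
$$
If the second factor of a summand is nonzero, then $S_p\subset\{x\in Z\mid\dim F(x)\ge k\}$ by (C). By assumption the latter set has codimension greater than $k$, so the first factor is zero. Thus $H_n(\Omega_p,\Omega_{p-1})=0$ for every $p$. The exact sequences of the triples $(\Omega_p,\Omega_{p-1},\Omega_0)$ yield (6).

Finally, extend $f$ to a continuous map $\mathbb R^n\to P$. By (B), $t\mapsto(f(t),t)$ maps the pair $(\mathbb R^n,V)$ into $(\Omega,U\times V)$. The projection $(x,t)\mapsto t$ is a left inverse of this map of pairs. Hence the nonzero group $H_n(\mathbb R^n,V)$ embeds in $H_n(\Omega,U\times V)$, contrary to (6). ∎

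A general position argument supplies sets of large codimension. Let $X_0$ be the closed linear span of $K$.

**Lemma 2.6.** *Let $S\subset K$ and let $m\ge0$ be an integer.*

(a) *$\operatorname{codim}S>0$ if and only if $S$ has empty interior.*

(b) *If $S$ is covered by countably many closed affine subspaces of $X_0$, each of linear codimension greater than $m$ in $X_0$, then $\operatorname{codim}S>m$.*

(c) *If $K$ is not locally compact and $S$ is covered by countably many compact sets, then $\operatorname{codim}S=\infty$.*

**Proof.** The group $H_0(U,U\setminus A)$ is nonzero exactly when $A$ contains a path component of $U$. These components are open, which proves (a).

For (b) and (c), let $A\subset S\cap U$ be closed in the open set $U$, and consider a class in $H_k(U,U\setminus A)$, with $k\le m$ in case (b). Both $U$ and $U\setminus A$ are open in the convex set $K$. After subdividing and straightening, we may therefore represent the class by a chain of affine $k$-simplices. Let $Q$ be its support.

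The set $K\cap(S-Q)$ is meager in $K$. In case (b), it is covered by countably many proper closed affine subspaces of $X_0$, and an affine subspace containing a nonempty open subset of $K$ contains $K$. In case (c), it is covered by countably many compact subsets of $K$. These have empty interior: otherwise one of them contains a translate of $\{h\in K\mid\|h\|\le\varepsilon\}$ for some $\varepsilon>0$, and $K$ is locally compact.

By Baire's theorem there are arbitrarily small $h\in K$ with $(Q+h)\cap S=\emptyset$. For small $h$, translation by $sh$, $0\le s\le1$, keeps the chain in $U$ and its boundary in $U\setminus A$. The final chain lies in $U\setminus A$, so the class is zero. ∎

We can now state the existence theorem.

**Theorem 2.7.** *Let $K$ be a closed convex cone in a real Banach space, let $F$ be admissible, and let $C\subset K$ be nonempty, compact and convex. Let $E\subset K$, and suppose that for each $\varepsilon>0$ there is $r>0$ for which (3) holds. Assume one of the following:*

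(a) *$E$ pierces no polytope;*

(b) *$\operatorname{codim}\{x\in E\mid\dim F(x)\ge k\}>k$ for every integer $k\ge0$.*

*Then there are $\bar x\in C$ and $\bar y\in F(\bar x)$ with $\bar y\in K^*$ and $\langle\bar x,\bar y\rangle=0$.*

**Proof.** Otherwise Lemma 2.2 gives a set $Z(P,U,\gamma)\subset E$ with $F$ bounded on $U$. By Lemma 2.4, $E$ pierces $P$, so (a) fails. Enlarging a set cannot increase its codimension, so Lemma 2.5 shows that (b) fails as well. ∎

Hypothesis (b) holds if $\operatorname{codim}E=\infty$. It also holds if $\operatorname{codim}E>m$ and $\dim F(x)\le m$ on $E$. Since the closed convex hull of a compact set is compact, Lemma 2.6 gives the following.

**Corollary 2.8.** *Let $F$ be admissible and let $D\subset K$ be nonempty and compact. Suppose that for all $x\in K\setminus E$ and $y\in F(x)$ there is $z\in D$ with $\langle x-z,y\rangle\ge0$. Then (1) has a solution in $\overline{\operatorname{conv}}\,D$ in each of the following cases.*

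(a) *$K$ is not locally compact, and $E$ is covered by countably many compact sets.*

(b) *$E$ is covered by countably many closed affine subspaces of infinite codimension in $X_0$.*

(c) *For some integer $m\ge0$, $\dim F(x)\le m$ on $E$, and $E$ is covered by countably many closed affine subspaces of codimension greater than $m$ in $X_0$.*

(d) *$E$ has empty interior, and $F$ is single-valued on $E$.*

Yao's theorem already follows from Theorem 2.7 with an empty exceptional set. Indeed, if (2) holds with $D$ and $E$ compact, take $C=\overline{\operatorname{conv}}(D\cup E)$. The maximum in (3) is then nonnegative on all of $K$, since we may choose $z=x$ when $x\in C$.

For a norm continuous single-valued $F$, the existence of a set $C$ satisfying (3) with $E=\emptyset$ is also necessary for solvability. If $\bar x$ is a solution, then $\langle x-\bar x,F(x)\rangle\ge-\|x-\bar x\|\,\|F(x)-F(\bar x)\|$, so $C=\{\bar x\}$ will do.

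The following example shows that an exceptional set cannot always be eliminated by shrinking the values of $F$.

**Example 2.9.** Let $K=X=\mathbb H\times\ell^2$, where $\mathbb H$ denotes the quaternions, and let $B$ be the closed unit disc in the real span of $\mathbf i$ and $\mathbf j$. Put
$$F(a,v)=\Big\{\Big(\big(-\tfrac12+\mathbf i\cos\|v\|^{-1}+\mathbf j\sin\|v\|^{-1}\big)a,\ v\Big)\Big\}\quad(v\ne0),\qquad F(a,0)=\big(-\tfrac12+B\big)a\times\{0\}.$$
This mapping is strongly admissible. It has no proper admissible submapping, since $F(a,0)$ is the convex hull of the cluster points of $F(a,v)$ as $v\to0$, $v\ne0$.

Let $C=\{(a,0)\mid|a|\le1\}$ and $E=\mathbb H\times\{0\}$. Off $E$, the maximum in (3) equals $\tfrac12|a|(\sqrt5-|a|)+\|v\|^2$, which is nonnegative near $C$. Thus Theorem 2.7 applies. On the other hand, take $x=(a,0)$ and $y=(-a/2,0)$. For $|a|>1$ the maximum equals $-\tfrac12|a|\,d(x,C)$, so for this $C$ the set $E$ cannot be omitted. Moreover $\langle x-z,y\rangle<0$ whenever $|a|>\|z\|$, so (2) fails for every choice of a bounded test set and a bounded exceptional set.

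## 3. The Converse

The construction of unsolvable problems needs two lemmas. The first adapts Klee's device of shifting along a closed topological ray [9].

**Lemma 3.1.** *Suppose that $K$ is not locally compact. Let $L\subset X$ be a finite-dimensional subspace and let $\varepsilon>0$. There is a continuous $h:K\to K$ with $\|h(x)\|\le\varepsilon$ and $x-h(x)\notin L$ for all $x\in K$.*

**Proof.** The set $B=\{x\in K\mid\|x\|\le\varepsilon\}$ is bounded but not totally bounded. Hence there is $\theta>0$ such that every finite-dimensional subspace is at distance at least $\theta$ from some point of $B$. Starting from $L_0=L$, choose $b_n\in B$ with $d(b_n,L_{n-1})\ge\theta$ and put $L_n=L_{n-1}+\mathbb Rb_n$. Define $\sigma:[1,\infty)\to B$ by
$$\sigma(n+s)=(1-s)b_n+sb_{n+1},\qquad 0\le s\le1 .$$

Let $q:X\to X/L$ be the quotient map. The vectors $qb_n$ are linearly independent, so $q\sigma$ is injective. Also
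$$d(\sigma(n+s),L_{n-1})\ge\max\{s\theta,\ (1-s)\theta-s\varepsilon\}\ge\theta'$$
for some $\theta'>0$ independent of $n$ and $s$. Thus $\|q\sigma(\tau)-q\sigma(\tau')\|\ge\theta'$ whenever $\tau\ge\tau'+2$. It follows that $q\sigma$ is a homeomorphism onto a closed subset of $X/L$.

By Tietze's theorem, its inverse extends to a continuous $\varphi:X/L\to[1,\infty)$. Put $h(x)=\sigma(\varphi(qx)+1)$. If $qx=qh(x)$, applying $\varphi$ gives $\varphi(qx)=\varphi(qx)+1$, which is impossible. ∎

In a Hilbert space, the identity has all the properties required in the next lemma.

**Lemma 3.2.** *For each finite-dimensional subspace $L\subset X$ there are $\alpha,\beta>0$ and a norm continuous $J:X\to X^*$, affine on each translate of $L$, such that*
$$\langle v,Jv\rangle\ge\alpha\|v\|^2,\qquad\|Jv\|\le\beta\|v\|\qquad(v\in X).$$

**Proof.** The Hahn–Banach theorem and a partition of unity on the unit sphere give a norm continuous map $j$ into $X^*$ with $\|j(v)\|\le1$ and $\langle v,j(v)\rangle\ge\frac12$ for $\|v\|=1$. Extend $j$ to $X$ by positive homogeneity. Take a basis $(a_i)$ of $L$ and biorthogonal functionals $f_i\in X^*$, and let $\pi v=\sum_i\langle v,f_i\rangle a_i$. Put
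$$Jv=\sum_i\langle v,f_i\rangle f_i+(I-\pi)^*j(v-\pi v).$$
The last term is constant on translates of $L$, and the upper bound is clear. The lower bound follows from $\langle v,Jv\rangle\ge\sum_i\langle v,f_i\rangle^2+\frac12\|v-\pi v\|^2$. ∎

**Proposition 3.3.** *Suppose that $K$ is not locally compact and that $E$ pierces a polytope $P$. Then there is a strongly admissible $F$ that satisfies (2) with $D=P$ and for which (1) has no solution. Its values are single points off $E$ and have dimension at most $\dim P$ on $E$.*

**Proof.** By Lemma 2.3 there are a closed set $Z\subset E$ and a continuous $w:K\setminus Z\to P$ with $\|x-w(x)\|\ge c>0$. Put $W(x)=\{w(x)\}$ off $Z$ and $W(x)=P$ on $Z$. Since $Z$ is closed, $W$ is upper semicontinuous.

Let $L$ be the linear span of $P$, and take $J,\alpha,\beta$ from Lemma 3.2. Choose $\varepsilon>0$ with $\alpha(c-\varepsilon)>\beta\varepsilon$, and take $h$ from Lemma 3.1. Define
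$$F(x)=\{J(x-h(x)-p)\mid p\in W(x)\}.$$
Since $J$ is continuous, and affine on translates of $L$, the mapping $F$ is strongly admissible and its values have the stated dimensions.

Let $x\in K$ and $y=Jv\in F(x)$, where $v=x-h(x)-p$ and $p\in W(x)$. Then $v\ne0$ because $p\in L$. The point $u=h(x)+p$ belongs to $K$, and $\langle u-x,y\rangle=-\langle v,Jv\rangle<0$. So (1) has no solution.

If $x\notin Z$, then $p=w(x)$ and $\|v\|\ge c-\varepsilon$. Therefore
$$\langle x-w(x),y\rangle=\langle v+h(x),Jv\rangle\ge\|v\|\,(\alpha\|v\|-\beta\varepsilon)>0,$$
which proves (2). ∎

For an integer $m\ge0$, call $E$ *$m$-removable* if (1) is solvable for every strongly admissible $F$ that satisfies (2) with some compact $D$ and has $\dim F(x)\le m$ for all $x$.

**Theorem 3.4.** *Let $K$ be a closed convex cone in a real Banach space, and suppose that $K$ is not locally compact. Let $E\subset K$.*

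(a) *$E$ is removable if and only if it pierces no polytope.*

(b) *If $\operatorname{codim}E>m$, then $E$ is $m$-removable. For $m=0$ and $m=1$ the converse holds.*

(c) *Let $E=\{x\in K\mid g(x)=b\}$, where $g:X\to\mathbb R^n$ is continuous and linear, $n\ge1$, and $b$ is interior to $g(K)$ in $\mathbb R^n$. Then $\operatorname{codim}E=n$, and $E$ is $m$-removable if and only if $m<n$. Such sets exist for every $n\geq1$.*

**Proof.** Condition (2) with $D$ compact implies (3) with $C=\overline{\operatorname{conv}}\,D$. Hence (a) follows from Theorem 2.7(a) and Proposition 3.3, and the first assertion of (b) follows from Theorem 2.7(b).

If $E$ is $0$-removable, it pierces no point, by Proposition 3.3. It thus has empty interior, and $\operatorname{codim}E>0$.

Suppose that $E$ is $1$-removable, so that it pierces no point and no segment. Let $U$ be open, let $A\subset E\cap U$ be closed in $U$, and let $B\subset U$ be nonempty, open and convex. Then $B\setminus A$ is nonempty. If it were disconnected, it would retract onto two of its points, and $E$ would pierce the segment joining them. So $B\setminus A$ is connected, hence path connected, and $H_k(B,B\setminus A)=0$ for $k=0,1$. By [2, Proposition 3.6], if such groups vanish up to a given degree on a base of open sets, then they vanish up to that degree on all open sets. Applying this in the space $U$ gives $\operatorname{codim}E>1$.

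In (c), $g$ maps $X_0$ onto $\mathbb R^n$, so $\operatorname{codim}E\ge n$ by Lemma 2.6(b). Thus $E$ is $m$-removable for $m<n$. Choose an $n$-simplex $\Delta\subset g(K)$ with $b$ in its interior, and lift its vertices to $K$. The lifted points span an $n$-simplex $P$ that $g$ maps homeomorphically onto $\Delta$. Compose $g$ with the radial projection from $b$ onto $\partial\Delta$, and then with $(g|_P)^{-1}$. This retracts $K\setminus E$ onto $\partial P$. By Proposition 3.3, $E$ is not $m$-removable for $m\ge n$, and (b) gives $\operatorname{codim}E=n$.

Finally, $X_0$ is infinite-dimensional, so for each $n$ some continuous linear $g$ maps it onto $\mathbb R^n$. The convex cone $g(K)$ then spans $\mathbb R^n$ and has interior points. ∎

For $m\ge2$ we do not claim the converse in (b) for arbitrary $E$. Part (c) shows that the bound on the codimension cannot be lowered. The assumption on $K$ is needed, since in a locally compact cone closed balls are removable although they pierce points.

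Unlike the exceptional set, the test set must be relatively compact. If $D$ is not, then Klee's theorem [9] gives a continuous self-map without fixed points of the noncompact closed convex set $\overline{\operatorname{conv}}\,D$. By Dugundji's extension theorem, it extends to a continuous $f:K\to\overline{\operatorname{conv}}\,D$. With $J$ from Lemma 3.2, put $F(x)=J(x-f(x))$. Then $\langle x-f(x),F(x)\rangle>0$ for every $x$. So (2) holds with $E=\emptyset$, and (1) has no solution.

We close with the antecedents of the method. When $C$ is a point, $E$ is empty and $F$ is continuous and single-valued, Theorem 2.7 is essentially the elementary half of Minty's lemma, and the convex combinations in Lemma 2.2 are modeled on that argument. The cohomological bound for nerves used in property (C) is classical in Helly theory. The closest topological result known to us is Connelly's fixed point theorem [4] for set-valued self-maps of an $n$-ball, which is related to Sklyarenko's form of the Vietoris–Begle theorem. It allows values with $\tilde H^q\ne0$ on a set of dimension at most $n-q-2$. Lemma 2.5 makes the same count with $q=k-1$, but uses codimension so that it applies in infinite dimensions. Our results concern convex values and Banach spaces, and do not include the known existence theorems for contractible values or non-normable spaces.

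## References

1. G. Allen, Variational inequalities, complementarity problems, and duality theorems, *J. Math. Anal. Appl.* **58** (1977), 1–10.

2. T. Banakh, R. Cauty and A. Karassev, On homotopical and homological $Z_n$-sets, arXiv:1002.2802.

3. C. Berge, *Topological Spaces*, Oliver & Boyd, Edinburgh, 1963.

4. R. Connelly, An extension of Brouwer's fixed-point theorem to nonacyclic, set valued functions, *Proc. Amer. Math. Soc.* **43** (1974), 214–218.

5. R. J. Daverman and J. J. Walsh, Čech homology characterizations of infinite dimensional manifolds, *Amer. J. Math.* **103** (1981), 411–435.

6. J.-S. Guo and J.-C. Yao, Variational inequalities with nonmonotone operators, *J. Optim. Theory Appl.* **80** (1994), 63–74.

7. A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

8. S. Karamardian, Generalized complementarity problem, *J. Optim. Theory Appl.* **8** (1971), 161–168.

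9. V. L. Klee, Some topological properties of convex sets, *Trans. Amer. Math. Soc.* **78** (1955), 30–45.

10. S. László and A. Viorel, Densely defined equilibrium problems, arXiv:1405.2327.

11. D. T. Luc, Existence results for densely pseudomonotone variational inequalities, *J. Math. Anal. Appl.* **254** (2001), 291–308.

12. S. Park and M.-P. Chen, Generalized variational inequalities of the Hartman–Stampacchia–Browder type, *J. Inequal. Appl.* **2** (1998), 71–87.

13. R. Saigal, Extension of the generalized complementarity problem, *Math. Oper. Res.* **1** (1976), 260–266.

14. E. H. Spanier, *Algebraic Topology*, McGraw-Hill, New York, 1966.

15. H. Toruńczyk, Concerning locally homotopy negligible sets and characterization of $l_2$-manifolds, *Fund. Math.* **101** (1978), 93–110.

16. J.-C. Yao, *A generalized complementarity problem in Hilbert space*, Technical Report SOL 90-5, Department of Operations Research, Stanford University, 1990.
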